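# A near-optimal friction matrix for convex observables in underdamped Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by tuning the friction matrix of underdamped Langevin dynamics to a particular observable when the target is Gaussian with covariance $\Sigma$. For every even convex observable, the asymptotic variance at the friction $\Sigma^{-1/2}$ is at most ten times its infimum over all friction matrices, whatever the dimension and the conditioning. For probabilities of symmetric convex sets, the factor is at most logarithmic in the condition number. For convex quadratic forms commuting with $\Sigma$ we find the sharp constant: tuning multiplies the variance by no less than $3\pi/(5\sqrt5)\approx0.843$. In that case we also give explicit conditions under which $\Sigma^{-1/2}$ is a global minimiser or a saddle point.

## 1 Introduction

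Let $\pi=\mathcal N(0,\Sigma)$ on $\mathbb R^n$, where $\Sigma$ belongs to the set $\mathbb S^n_{++}$ of symmetric positive definite matrices, and let $f\in L^2(\pi)$. For a constant friction matrix $\Gamma\in\mathbb S^n_{++}$ and a Brownian motion $B_t$, the underdamped Langevin dynamics is
$$dq_t=p_t\,dt,\qquad dp_t=-\Sigma^{-1}q_t\,dt-\Gamma p_t\,dt+\sqrt{2\Gamma}\,dB_t. \tag{1.1}$$
We start it from its invariant measure $\tilde\pi=\pi\otimes\mathcal N(0,I)$. Time averages of $f(q_t)$ estimate $\pi(f)$ with asymptotic variance
$$\sigma_f^2(\Gamma)=2\int_0^\infty \operatorname{Cov}\big(f(q_t),f(q_0)\big)\,dt.$$

Chak, Kantas, Lelièvre and Pavliotis [2] proposed to minimise this quantity over $\Gamma$ by a gradient method, for general targets. Their Gaussian benchmarks show two behaviours. For linear $f$ the infimum is zero. For $f=\frac12q^\top U_0q$, with $U_0\in\mathbb S^n_{++}$ commuting with $\Sigma$, they identify $\Sigma^{-1/2}$ as the best friction among those commuting with $\Sigma$ [2, Proposition 4.5]. Their algorithm then finds a non-commuting matrix with a smaller empirical variance [2, Table 5.1].

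This raises a question. The matrix $\Sigma^{-1/2}$ ignores the observable. *By how much can it be beaten by a friction matrix designed for the observable?*

Earlier results on the choice of friction mostly concern worst-case criteria. Skeel and Hartmann [13] study the largest autocorrelation time for scalar friction, and Lim and Tao [9] study convergence rates for a Hessian-based friction. Eberle and Lörler [3] show that relaxation times improve on those of the overdamped dynamics by at most a square root. For a given scalar friction, Ye, Wang and Zhang [14] bound $\sigma_f^2$ from both sides and relate its worst case to the mixing time. Since the worst observable changes with $\Gamma$, worst-case bounds do not control $\inf_\Gamma\sigma_f^2(\Gamma)$ for a fixed $f$. To our knowledge, this infimum has not previously been determined, even up to a constant, for general convex quadratic forms.

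### 1.1 Outline of approach

Let $\mathcal L_0=\Delta_q-\Sigma^{-1}q\cdot\nabla_q$ be the overdamped generator and set
$$V(f)=\big\langle f-\pi(f),\,(-\mathcal L_0)^{-1/2}(f-\pi(f))\big\rangle_\pi .$$
The main result, Theorem 3.3, gives for every even convex $f\in L^2(\pi)$
$$\frac{4\sqrt2}{15}\,V(f)\ \le\ \inf_{\Gamma\in\mathbb S^n_{++}}\sigma_f^2(\Gamma)\ \le\ \sigma_f^2(\Sigma^{-1/2})\ \le\ \frac{8\sqrt2}{3}\,V(f). \tag{1.2}$$
The outer constants differ by a factor of ten. The overdamped asymptotic variance involves $(-\mathcal L_0)^{-1}$, so (1.2) is a square-root law for each individual observable. It covers, for example, every norm of $q$.

The proof rests on two observations. First, the covariance of a convex function evaluated at two correlated Gaussian vectors is convex in their cross-correlation matrix. Second, the Laplace transform of the correlation matrix of (1.1) has a lower bound independent of $\Gamma$. We combine them by using the tangent plane of the covariance at a random point, chosen so that only Laplace transforms appear.

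Section 2 fixes notation and Section 3 states the results for general observables. Section 4 gives the sharp results for quadratic forms, and Section 5 contains examples. The longer proofs are in Section 6. Section 7 discusses related methods and what remains open.

## 2 Setting

Choose coordinates in which $\Omega:=\Sigma^{-1/2}=\operatorname{diag}(\omega_1,\dots,\omega_n)$. Let $\omega_-$ and $\omega_+$ be the smallest and largest frequency, and let $\kappa=\omega_+^2/\omega_-^2$ be the condition number of $\Sigma$. The variable $x=\Omega q$ is standard Gaussian, and we regard observables as functions of $x$. For matrices, $|\cdot|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the order of quadratic forms. Taking unit mass in (1.1) loses no generality, since a mass matrix $M$ is removed by $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$.

### 2.1 The correlation matrix

Let $R(t)=\mathbb E[x_tx_0^\top]$ and $\hat R(s)=\int_0^\infty e^{-st}R(t)\,dt$.

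**Lemma 2.1.** *The matrix $R(t)$ is a symmetric contraction and decays exponentially. For $s,t>0$,*
$$\hat R(s)=\big(s+\Omega(s+\Gamma)^{-1}\Omega\big)^{-1}\succeq s\,(s^2+\Omega^2)^{-1}, \tag{2.1}$$
$$R(t)\succeq I-\tfrac12t^2\Omega^2. \tag{2.2}$$

*Proof.* The process $(x_t,p_t)$ has identity covariance and drift matrix $A=\begin{pmatrix}0&\Omega\\-\Omega&-\Gamma\end{pmatrix}$, so $R(t)$ is the upper left block of $e^{tA}$. We have $A+A^\top=-2\operatorname{diag}(0,\Gamma)$, and no eigenvector of $A$ has zero momentum component. Hence $e^{tA}$ is a contraction and decays exponentially.

A Schur complement gives the identity in (2.1), which also shows that $R$ is symmetric. The inequality follows from $(s+\Gamma)^{-1}\preceq s^{-1}I$. Finally,
$$2v^\top(I-R(t))v=\mathbb E\Big(\int_0^t v\cdot\Omega p_u\,du\Big)^2\le t^2|\Omega v|^2.\qquad\square$$

If $\Gamma=\operatorname{diag}(\gamma_i)$, then $R$ is diagonal and $R_{ii}''+\gamma_iR_{ii}'+\omega_i^2R_{ii}=0$, with $R_{ii}(0)=1$ and $R_{ii}'(0)=0$. Integrating the derivatives of $R_{ii}R_{jj}$, $R_{ii}'R_{jj}$, $R_{ii}R_{jj}'$ and $R_{ii}'R_{jj}'$ gives four linear equations, from which
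$$\int_0^\infty R_{ii}R_{jj}\,dt=\frac{\gamma_i\omega_i^2+\gamma_j\omega_j^2+\gamma_i\gamma_j(\gamma_i+\gamma_j)}{(\omega_i^2-\omega_j^2)^2+(\gamma_i+\gamma_j)(\gamma_i\omega_j^2+\gamma_j\omega_i^2)}. \tag{2.3}$$
If $\Gamma=\gamma\Omega$, then $R_{ii}(t)=\mathbb E\cos(\omega_it\xi_\gamma)$, where $\xi_\gamma$ has density
$$S_\gamma(\xi)=\frac1\pi\,\frac{\gamma}{(1-\xi^2)^2+\gamma^2\xi^2}. \tag{2.4}$$

### 2.2 Hermite expansions

Write $f=\sum_\alpha f_\alpha h_\alpha(x)$ in the orthonormal Hermite basis and put $a_\alpha=\sum_i\alpha_i\omega_i^2$. Since $-\mathcal L_0h_\alpha=a_\alpha h_\alpha$,
$$V(f)=\sum_{\alpha\ne0}f_\alpha^2\,a_\alpha^{-1/2}.$$

For a matrix $\rho$ with $|\rho|\le1$, let $X,X'$ be jointly Gaussian standard vectors with $\mathbb E[XX'^\top]=\rho$. Mehler's formula states that
$$\Psi(\rho):=\operatorname{Cov}\big(f(X),f(X')\big)=\sum_{k\ge1}\langle T_k,\rho^{\otimes k}T_k\rangle,$$
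where the symmetric tensor $T_k$ represents the part of $f$ of Hermite degree $k$, and $\sum_k\|T_k\|^2=\operatorname{Var}_\pi f$. In this notation,
$$\sigma_f^2(\Gamma)=2\int_0^\infty\Psi(R(t))\,dt .$$
We use three consequences.

* **(H1)** $|\Psi(\rho)|\le|\rho|\operatorname{Var}_\pi f$. Thus $f\mapsto\sigma_f^2(\Gamma)$ is a continuous nonnegative quadratic form on $L^2(\pi)$, and different Hermite degrees are orthogonal for it.
* **(H2)** If $\rho=\operatorname{diag}(r_i)$, then $\Psi(\rho)=\sum_{\alpha\ne0}f_\alpha^2r^\alpha$.
* **(H3)** If $0\preceq\rho\preceq\rho'\preceq I$, then $\Psi(\rho)\le\Psi(\rho')$.

Let $f^\circ$ denote $f$ with its part of Hermite degree one removed. Then $f^\circ$ is convex if $f$ is convex, and $f^\circ=f$ if $f$ is even.

## 3 Bounds uniform in the friction matrix

### 3.1 Preliminary results and the main inequality

The upper bound needs no convexity.

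**Proposition 3.1.** *For every $f\in L^2(\pi)$, $\ \sigma_f^2(\Sigma^{-1/2})\le\frac{8\sqrt2}{3}V(f)$.*

*Proof.* We use the following consequence of theorems of Rogozin and Ball [12, Theorem 1.2]. If independent real random variables $\zeta_j$ have densities bounded by $K$ and $\sum_jc_j^2=1$, then $\sum_jc_j\zeta_j$ has density at most $\sqrt2K$.

Take $\Gamma=\Omega$ and $\alpha\neq0$. By (2.4), $\prod_iR_{ii}(t)^{\alpha_i}$ is the characteristic function of a linear combination of independent copies of $\xi_1$, with squared coefficients summing to $a_\alpha$. Since $S_1\le4/(3\pi)$, Fourier inversion at zero gives
$$2\int_0^\infty\prod_iR_{ii}(t)^{\alpha_i}\,dt\le2\pi\cdot\sqrt2\cdot\frac4{3\pi}\,a_\alpha^{-1/2}.$$
Sum over $\alpha$ using (H2). $\square$

The next lemma is a matrix form of the argument behind Hu's correlation inequality for convex functions [7].

**Lemma 3.2.** *If $f\in L^2(\pi)$ is convex, then $\Psi$ is convex on $\{|\rho|\le1\}$. If also $f=f^\circ$, then $\Psi\ge0$.*

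*Proof.* For large $m$, the convex Lipschitz functions $\inf_y(f(y)+m|x-y|)$ lie between $f$ and a fixed affine function, and they converge to $f$ in $L^2$. After mollifying them and using (H1), we may assume that $f$ is smooth with bounded derivatives of all positive orders.

For $|\rho|<1$, the density $g_\rho$ of $(X,X')$ satisfies Plackett's identity $\partial_{\rho_{ij}}g_\rho=\partial_{x_i}\partial_{x'_j}g_\rho$ [10]. Integration by parts gives
$$\nabla\Psi(\rho)=\mathbb E\big[\nabla f(X)\nabla f(X')^\top\big] \tag{3.1}$$
and, for every matrix $N$,
$$\frac{d^2}{d\epsilon^2}\Psi(\rho+\epsilon N)\Big|_{\epsilon=0}=\mathbb E\operatorname{Tr}\big(D^2f(X)\,N\,D^2f(X')\,N^\top\big)\ge0 .$$
Convexity extends to $|\rho|=1$ by continuity. If $f=f^\circ$, then $\Psi(0)=0$ and $\nabla\Psi(0)=0$, so $\Psi\ge0$. $\square$

**Theorem 3.3.** *For every $n$, all $\Sigma,\Gamma\in\mathbb S^n_{++}$ and every convex $f\in L^2(\pi)$,*
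$$\sigma_f^2(\Gamma)\ge\frac{4\sqrt2}{15}\,V(f^\circ). \tag{3.2}$$
*Consequently, if $f$ is convex and uncorrelated with $q$, in particular if it is even and convex, then*
$$\sigma_f^2(\Sigma^{-1/2})\le10\inf_{\Gamma\in\mathbb S^n_{++}}\sigma_f^2(\Gamma). \tag{3.3}$$

The proof is in Section 6. Inequality (3.3) can be summed over observables, so it also applies to the multi-observable objective of [2]. For a general convex $f$, the theorem says that any gain beyond a factor of ten must come from its linear part.

### 3.2 Probabilities of symmetric convex sets

A function is quasi-convex if its sublevel sets are convex. The following result, also proved in Section 6, applies to $f=1-\mathbf 1_C$ and hence to the estimation of $\pi(C)$ for a convex set $C=-C$.

**Theorem 3.4.** *If $f\in L^2(\pi)$ is even and quasi-convex, then $V(f)\le(2+\frac12\log\kappa)\,\sigma_f^2(\Gamma)$ for every $\Gamma\in\mathbb S^n_{++}$. Hence*
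$$\sigma_f^2(\Sigma^{-1/2})\le(8+2\log\kappa)\inf_{\Gamma\in\mathbb S^n_{++}}\sigma_f^2(\Gamma).$$

## 4 Quadratic cases

In this section $f=\frac12q^\top U_0q=\frac12x^\top Wx$, where $U_0\succeq0$ and $W=\Sigma^{1/2}U_0\Sigma^{1/2}$. Wick's formula gives
$$\sigma_f^2(\Gamma)=\int_0^\infty\big\|W^{1/2}R(t)W^{1/2}\big\|_F^2\,dt. \tag{4.1}$$

### 4.1 General convex quadratic observable

**Theorem 4.1.** *Let $\mathcal B=\sum_{i,j}2W_{ij}^2/(\omega_i+\omega_j)$. Then*
$$\tfrac14\mathcal B\le\inf_{\Gamma\in\mathbb S^n_{++}}\sigma_f^2(\Gamma)\le\sigma_f^2(\Sigma^{-1/2})\le\mathcal B .$$
*Both constants are the best possible ones that are independent of $n$, $\Sigma$ and $U_0$. Moreover, the factor $10$ in (3.3) cannot be replaced by any number below $8/3$.*

*Proof of the inequalities.* Hilbert's inequality [5, Theorem 316] implies $\int_0^\infty\hat g(s)^2ds\le\pi\int_0^\infty g(t)^2dt$ for real $g\in L^2(0,\infty)$. Apply this entrywise in (4.1). The Frobenius norm is monotone on positive semidefinite matrices, so (2.1) yields
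$$\pi\,\sigma_f^2(\Gamma)\ge\sum_{i,j}W_{ij}^2\int_0^\infty\frac{s^2\,ds}{(s^2+\omega_i^2)(s^2+\omega_j^2)}=\frac\pi4\mathcal B .$$
By (2.3),
$$\sigma_f^2(\Omega)=\sum_{i,j}W_{ij}^2\,\frac{\omega_i^2+\omega_j^2}{\omega_i^3+\omega_j^3}\le\mathcal B, \tag{4.2}$$
with equality when $W$ is diagonal. $\square$

The remaining claims are proved in Section 6.

### 4.2 Quadratic observable commuting with the covariance

Now suppose $U_0\Sigma=\Sigma U_0$, and choose the coordinates so that $W=\operatorname{diag}(w_i)$. Then
$$\sigma_f^2(\Sigma^{-1/2})=\sum_i\frac{w_i^2}{\omega_i}=\operatorname{Tr}(U_0^2\Sigma^{5/2}),$$
which is the value found in [2]. No commutation is assumed of $\Gamma$.

**Theorem 4.2.** *For every $\Gamma\in\mathbb S^n_{++}$,*
$$\sigma_f^2(\Gamma)\ge\frac{3\pi}{5\sqrt5}\operatorname{Tr}(U_0^2\Sigma^{5/2}).$$
*No larger constant is valid for all $n$ and $\Sigma$, even when $U_0$ has rank one.*

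*Proof of the inequality.* By (4.1),
$$\sigma_f^2(\Gamma)=\sum_{i,j}w_iw_j\int_0^\infty R_{ij}^2\,dt\ge\sum_iw_i^2\int_0^\infty R_{ii}^2\,dt.$$
The function $t\mapsto R_{ii}(t/\omega_i)$ is the characteristic function of a probability density $S$. Since $\dot x_i=\omega_ip_i$, this density has second moment one. Plancherel's theorem gives $\int_0^\infty R_{ii}^2\,dt=\pi\omega_i^{-1}\int S^2$.

Minimising $\int S^2$ at a given variance is a problem solved by Hodges and Lehmann [6] and by Epanechnikov [4]. The density
$$S_*(\xi)=\frac3{4\sqrt5}\Big(1-\frac{\xi^2}5\Big)_+$$
has second moment one, and
$$\int SS_*\ge\frac3{4\sqrt5}\int\Big(1-\frac{\xi^2}5\Big)S=\frac3{5\sqrt5}=\int S_*^2 .$$
The Cauchy–Schwarz inequality gives $\int S^2\ge3/(5\sqrt5)$. $\square$

Sharpness is proved in Section 6. There the friction couples the observed coordinate to the others, which act as a heat bath and shape its spectrum into $S_*$.

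### 4.3 Global minimiser or saddle point

**Theorem 4.3.** *Let $W=\operatorname{diag}(w_i)$ with all $w_i>0$. Then $\Sigma^{-1/2}$ is a critical point of $\sigma_f^2$ on $\mathbb S^n_{++}$.*

*(a) It is a global minimiser if, for all $i,j$,*
$$\Big(1-\frac{\omega_i^2}{\omega_j^2}\Big)w_i\le2w_j. \tag{4.3}$$

*(b) It is not a local minimiser if, for some $i,j$,*
$$(\omega_j-\omega_i)(w_i^2\omega_j-w_j^2\omega_i)>2w_iw_j(\omega_i^2+\omega_j^2). \tag{4.4}$$

The proof is in Section 6. The two thresholds coincide as $\omega_j/\omega_i\to\infty$, which gives the exact statement (i) below.

**Corollary 4.4.**

*(i) Fix $w_1,\dots,w_n>0$. The friction $\Sigma^{-1/2}$ is a global minimiser for every choice of $\omega_1\le\dots\le\omega_n$ if and only if $w_i\le2w_j$ whenever $i<j$.*

*(ii) For the potential energy $f=\frac12q^\top\Sigma^{-1}q$ it is always a global minimiser, and the minimum is $\operatorname{Tr}\Sigma^{1/2}$.*

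*(iii) For $f=\frac12|q|^2$ it is a global minimiser if $\kappa\le3$, and it is not a local minimiser if $\kappa\ge5$.*

*Proof.* In (i), sufficiency follows from (4.3). If $w_i>2w_j$ for some $i<j$, then (4.4) holds once $\omega_j/\omega_i$ is large. In (ii), $W=I$. In (iii), $w_i=\omega_i^{-2}$. With $r=\omega_j/\omega_i$, condition (4.3) reads $r^2\le3$. Condition (4.4) reads $(r-1)(r-r^{-4})>2+2r^{-2}$, which holds for $r\ge\sqrt5$. $\square$

## 5 Concrete examples

### 5.1 The role of the hypotheses

Neither hypothesis in (3.3) can be dropped. A linear function is convex, and its infimal variance is zero [2, Corollary 4.8]. The function $f=q_1q_2$ is even, and for $\Sigma=I$ formula (2.3) gives
$$\sigma_f^2\big(\operatorname{diag}(\gamma,\gamma^{-1})\big)=\frac4{\gamma+\gamma^{-1}}\longrightarrow0\qquad\text{as }\gamma\to0 .$$

Nor can $\Sigma^{-1/2}$ be replaced by a scalar friction. For $f=q_i^2$,
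$$\frac{\sigma_f^2(\gamma I)}{\sigma_f^2(\Sigma^{-1/2})}=\frac12\Big(\frac{\gamma}{\omega_i}+\frac{\omega_i}{\gamma}\Big),$$
and for each $\gamma$ this exceeds $\frac12\kappa^{1/4}$ for some $i$.

### 5.2 Diffusion bridge sampling

In [2, Section 5.2.2], $n=20$, $f=\frac12|q|^2$, and $\Sigma^{-1}$ is tridiagonal with diagonal entries $42+\frac1{84}$ and off-diagonal entries $-21$. Thus $\omega_k^2=84\sin^2(k\pi/42)+\frac1{84}$ and $\kappa>5$. Theorem 4.2 and Corollary 4.4 give
$$5.46<\inf_{\Gamma\in\mathbb S^n_{++}}\sigma_f^2(\Gamma)<\operatorname{Tr}\Sigma^{5/2}\approx6.48 .$$
The empirical value reported in [2] is $6.17$. The possibility of improving on $\Sigma^{-1/2}$ is therefore real, but no friction matrix improves on it by as much as $16\%$.

## 6 Proofs

### Proof of Theorem 3.3

By (H1), $\sigma_f^2\ge\sigma_{f^\circ}^2$. Using the approximation in Lemma 3.2 and removing linear parts, we may assume that $f=f^\circ$ and that $f$ is smooth with bounded derivatives of positive order. Then
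$$\nabla f=\sum_{\beta\ne0}v_\beta h_\beta,\qquad(v_\beta)_i=\sqrt{\beta_i+1}\,f_{\beta+e_i},\qquad\sum_\beta|v_\beta|^2=\sum_\alpha|\alpha|f_\alpha^2<\infty .$$
The last bound, together with $a_\beta\ge\omega_-^2$, justifies all exchanges of sums and integrals below. Sums over $\alpha$ run over $|\alpha|\ge2$.

For $|\alpha|=k$, let $\nu_1\ge\dots\ge\nu_k$ be the list in which each $\omega_i$ is entered $\alpha_i$ times. Put
$$y_j=\Big(1-\frac{\nu_j^2}{a_\alpha}\Big)^{1/2},\qquad z_\alpha=\frac{y_1}{1+y_1},\qquad\lambda_\alpha=\frac{f_\alpha^2}{\sqrt{a_\alpha}} .$$
Then $0<y_1\le y_j<1$, $\ \sum_j(1-y_j^2)=1$ and $\sum_\alpha\lambda_\alpha=V(f)$. For $b>0$, let $\tau_b>0$ be a $\frac12$-stable random variable, so that $\mathbb Ee^{-a\tau_b}=e^{-b\sqrt a}$ for $a\ge0$.

*Step 1: a random tangent plane.* By Lemma 3.2, (3.1) and (H2), the tangent plane at $r=\operatorname{diag}(r_i)$, $0<r_i<1$, gives
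$$\Psi(\rho)\ge\sum_{\beta\ne0}r^\beta\,v_\beta^\top\rho\,v_\beta-\sum_\alpha(|\alpha|-1)f_\alpha^2\,r^\alpha .$$
Take $\rho=R(t)$ and $r=\exp(-\tau_{\sqrt2t}\,\Omega^2)$, so that $\mathbb E\,r^\beta=e^{-t\sqrt{2a_\beta}}$. Taking expectations and integrating in $t$,
$$\tfrac12\sigma_f^2(\Gamma)\ge\sum_{\beta\ne0}v_\beta^\top\hat R\big(\sqrt{2a_\beta}\big)v_\beta-\sum_\alpha\frac{(|\alpha|-1)f_\alpha^2}{\sqrt{2a_\alpha}} .$$
Apply (2.1) and collect the terms with $\beta+e_i=\alpha$, for which $a_\beta=a_\alpha-\omega_i^2$. This gives
$$\tfrac12\sigma_f^2(\Gamma)\ge\frac1{\sqrt2}\sum_\alpha\lambda_\alpha\Big[1-\sum_{j=1}^{|\alpha|}\Big(1-\frac{2y_j}{1+y_j^2}\Big)\Big].$$
Now
$$1-\frac{2y_j}{1+y_j^2}\le(1-y_j)^2\le(1-y_j^2)\,\frac{1-y_1}{1+y_1},$$
so the square bracket is at least $2z_\alpha$. Therefore
$$\sigma_f^2(\Gamma)\ge2\sqrt2\sum_\alpha\lambda_\alpha z_\alpha. \tag{6.1}$$

The weight $z_\alpha$ is small when the single frequency $\nu_1$ dominates $a_\alpha$. The next step shows that a convex function cannot be concentrated on such indices.

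*Step 2: reflecting the fast coordinates.* Let $\varepsilon_i(t)=-1$ if $5\omega_it>1$, and $\varepsilon_i(t)=1$ otherwise. Apply $\Psi\ge0$ to $\rho=\operatorname{diag}(\varepsilon_i(t)e^{-\tau_t\omega_i^2})$ and take expectations:
$$\sum_\alpha f_\alpha^2\,\varepsilon(t)^\alpha e^{-t\sqrt{a_\alpha}}\ge0 .$$
The sign $\varepsilon(t)^\alpha$ equals $-1$ for $1/(5\nu_1)<t\le1/(5\nu_2)$, and is at most $1$ elsewhere. Integrating in $t$ gives
$$\sum_\alpha\lambda_\alpha m_\alpha\ge\tfrac12V(f),\qquad m_\alpha:=1-e^{-\sqrt{a_\alpha}/(5\nu_1)}+e^{-\sqrt{a_\alpha}/(5\nu_2)}\le1. \tag{6.2}$$

*Step 3: comparing the weights.* Write $y=y_1$ and $z=z_\alpha$. We claim that
$$m_\alpha\le\tfrac15+\tfrac94z. \tag{6.3}$$
Since $\nu_2^2\le a_\alpha y^2$ and $1/y=1/z-1$,
$$m_\alpha\le1-e^{-1/(5\sqrt{1-y^2})}+z\,g(z),\qquad g(z):=z^{-1}e^{1/5-1/(5z)} .$$
The function $g$ has maximum $g(\frac15)=5e^{-4/5}<\frac94$ and decreases for $z\ge\frac15$. There are three cases.

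* If $y\le\frac25$, then $\sqrt{1-y^2}>\frac9{10}$, and (6.3) follows from $1-e^{-2/9}<\frac15$.
* If $\frac25\le y\le\frac35$, then $z\ge\frac27$ and $g(z)\le\frac72e^{-1/2}<\frac{17}8$. Hence $zg(z)\le\frac94z-\frac1{28}$, and (6.3) follows from $1-e^{-1/4}<\frac15+\frac1{28}$.
* If $y\ge\frac35$, then $z\ge\frac38$ and the right side of (6.3) exceeds $1$.

By (6.2) and (6.3),
$$\sum_\alpha\lambda_\alpha z_\alpha\ge\frac49\Big(\frac12-\frac15\Big)V(f)=\frac2{15}V(f).$$
With (6.1), this proves (3.2). Proposition 3.1 then gives (3.3). $\square$

### Proof of Theorem 3.4

Royen's theorem [11] states that any two symmetric convex sets are nonnegatively correlated under a centred Gaussian measure. Apply it to the events $\{f(X)\le a\}$ and $\{f(X')\le b\}$, and integrate over $a,b$ using Hoeffding's covariance formula. This gives $\Psi\ge0$.

We next show that, for every $f\in L^2(\pi)$ and $s>0$,
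$$\int_0^\infty e^{-st}\Psi(R(t))\,dt\ge\sum_{\alpha\ne0}\frac{s\,f_\alpha^2}{s^2+a_\alpha}. \tag{6.4}$$
The argument uses the lift structure of [3]. By density, take $f$ to be a centred polynomial. Let $\mathcal L$ be the generator of (1.1), and put $\phi=(s-\mathcal L)^{-1}f$ and $g=(s^2-\mathcal L_0)^{-1}f$. In $L^2(\tilde\pi)$,
$$\langle f,g\rangle=\langle\phi,\,sg+p\cdot\nabla_qg\rangle\le\|\phi\|\big(s^2\|g\|^2+\|\nabla_qg\|^2\big)^{1/2}=\|\phi\|\,\langle f,g\rangle^{1/2}.$$
Since $\mathcal L$ is dissipative, $\langle f,\phi\rangle\ge s\|\phi\|^2\ge s\langle f,g\rangle$, which is (6.4).

Return to an even quasi-convex $f$. All indices that contribute to $V(f)$ have $a_\alpha\ge2\omega_-^2$. Because $\Psi\ge0$, the left side of (6.4) is at most $\frac12\sigma_f^2(\Gamma)$. Integrate against $ds/s$ over $[\sqrt{2/3}\,\omega_-,\sqrt6\,\omega_+]$. If $a_\alpha\le2\omega_+^2$, this interval contains $[\sqrt{a_\alpha/3},\sqrt{3a_\alpha}]$, on which $(s^2+a_\alpha)^{-1}$ has integral $\frac\pi6a_\alpha^{-1/2}$. Hence
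$$\sum_{0<a_\alpha\le2\omega_+^2}f_\alpha^2a_\alpha^{-1/2}\le\frac3\pi\log(3\sqrt\kappa)\,\sigma_f^2(\Gamma).$$

For $t\le1/\omega_+$, (2.2) gives $R(t)\succeq e^{-t^2\Omega^2}$. Using $\Psi\ge0$, (H3) and (H2),
$$\tfrac12\sigma_f^2(\Gamma)\ge\sum_{\alpha\ne0}f_\alpha^2\int_0^{1/\omega_+}e^{-a_\alpha t^2}dt\ge\frac23\sum_{a_\alpha>2\omega_+^2}f_\alpha^2a_\alpha^{-1/2}.$$
Together these give $V(f)\le\big(\frac34+\frac3\pi\log(3\sqrt\kappa)\big)\sigma_f^2(\Gamma)$, which implies the first claim. The second follows from Proposition 3.1. $\square$

### Proof of sharpness in Theorem 4.1

Fix $L>1$ and $\gamma>0$. Take $W=vv^\top$ and frequencies in $[1,L]$ such that $\sum_iv_i^2\delta_{\omega_i}$ converges weakly to $\omega^{-1/2}\mathbf 1_{[1,L]}\,d\omega$ as $n\to\infty$. Let
$$g(t)=\int_1^L\omega^{-1/2}\cos(\omega t)\,d\omega,\qquad\text{so that}\qquad\int_0^\infty g^2\,dt=\frac\pi2\log L.$$
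By (4.1), (2.4), dominated convergence and Minkowski's inequality,
$$\lim_{n\to\infty}\sigma_f^2(\gamma\Omega)=\int_0^\infty\big(\mathbb E\,g(t|\xi_\gamma|)\big)^2dt\le\big(\mathbb E|\xi_\gamma|^{-1/2}\big)^2\,\frac\pi2\log L .$$
Outside any neighbourhood of $\pm1$ we have $S_\gamma(\xi)=O(\gamma/(1+\xi^4))$. Therefore $\mathbb E|\xi_\gamma|^{-1/2}\to1$ as $\gamma\to0$.

Both $\mathcal B$ and $\sigma_f^2(\Omega)$ have the form $\sum_{i,j}v_i^2v_j^2k(\omega_i,\omega_j)$, with $k$ homogeneous of degree $-1$. As $L\to\infty$, their limits in $n$ are asymptotic to $\log L\int_0^\infty k(1,r)r^{-1/2}dr$. The two integrals are
$$\int_0^\infty\frac{2r^{-1/2}}{1+r}\,dr=2\pi,\qquad\int_0^\infty\frac{(1+r^2)r^{-1/2}}{1+r^3}\,dr=\frac{4\pi}3 .$$
Comparison with $\pi/2$ gives the ratios $4$ and $8/3$. $\square$

### Proof of sharpness in Theorem 4.2

Take $\omega_1=1$ and $W=e_1e_1^\top$, so that $\operatorname{Tr}(U_0^2\Sigma^{5/2})=1$.

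*Step 1: a family of friction matrices.* For $\delta>0$ and $b=(1,b_2,\dots,b_n)$, let
$$\Gamma=\operatorname{diag}(\delta,\gamma_2,\dots,\gamma_n)+\delta^{-1}bb^\top,\qquad\gamma_j>0 .$$
The identity in (2.1) can be written $\hat R(s)=s^{-1}\big(I-\Omega(s^2+s\Gamma+\Omega^2)^{-1}\Omega\big)$. The Sherman–Morrison formula then gives
$$\hat R_{11}=\frac{s+Z}{1+s^2+sZ},\qquad Z=\delta+\frac1{\delta+Y},\qquad Y(s)=\sum_{j\ge2}\frac{b_j^2\,s}{s^2+\gamma_js+\omega_j^2}. \tag{6.5}$$
By Plancherel's theorem,
$$\sigma_f^2(\Gamma)=\mathcal I(Z):=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{i\xi+Z(i\xi)}{1-\xi^2+i\xi Z(i\xi)}\Big|^2d\xi .$$

On the imaginary axis $\operatorname{Re}Y\ge0$, so $Z$ takes values in the compact set $\{\operatorname{Re}Z\ge\delta,\ |Z|\le\delta+\delta^{-1}\}$. For such values the denominator never vanishes, and the integrand is at most $C_\delta/(1+\xi^2)$. Thus, for fixed $\delta$, the functional $\mathcal I$ is continuous under almost everywhere convergence of functions with values in this set.

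*Step 2: the target function.* The characteristic function of $S_*$ is $O(t^{-2})$. Its Laplace transform $F$ is therefore continuous on $\{\operatorname{Re}s\ge0\}$, and $\operatorname{Re}F(i\xi)=\pi S_*(\xi)$. Off the open segment between $\pm i\sqrt5$,
$$1-sF(s)=\int\frac{\xi^2S_*(\xi)}{s^2+\xi^2}\,d\xi .$$
This integral is positive for real $s>0$, non-real when $s^2$ is non-real, and negative when $s^2\le-5$. On the segment, $1-sF$ has nonzero imaginary part except at $s=0$, where it equals $1$. So $1-sF$ has no zero in the closed half-plane. At infinity it equals $s^{-2}+O(s^{-4})$, because $S_*$ has second moment one.

Define $Z_*=F/(1-sF)-s$. This function is continuous on the closed half-plane, holomorphic inside, and $O(1/s)$ at infinity. It satisfies
$$F=\frac{s+Z_*}{1+s^2+sZ_*},\qquad|1+s^2+sZ_*|=|1-sF|^{-1}\ge c_1(1+|s|^2) \tag{6.6}$$
for some $c_1>0$. In particular,
$$\mathcal I(Z_*)=\pi\int S_*^2=\frac{3\pi}{5\sqrt5}.$$

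On the axis, $\operatorname{Re}Z_*=\pi S_*/|1-sF|^2\ge0$. By the minimum principle, $\operatorname{Re}Z_*>0$ in the open half-plane. Hence $1/Z_*$ has positive real part there and is real for real $s$. Its Herglotz representation is
$$\frac1{Z_*(s)}=cs+\int_{[0,\infty)}\frac s{s^2+u}\,\mu(du),\qquad c\ge0,\quad\mu\ge0,\quad\int\frac{\mu(du)}{1+u}<\infty .$$

*Step 3: approximation.* For $\eta>0$, put
$$Y_\eta(s)=\frac{(c/\eta)\,s}{s^2+s+1/\eta}+\int\frac s{s^2+\eta s+u}\,\mu(du).$$
Approximate $\mu(du)/(1+u)$ weakly by finitely supported measures on $(0,\infty)$. This expresses $Y_\eta(i\xi)$, for all $\xi\ne0$, as a pointwise limit of functions $Y$ of the form (6.5).

The integral in $Y_\eta$ equals $s\big(1/(\zeta Z_*(\zeta))-c\big)$, where $\zeta=\sqrt{s^2+\eta s}$ has positive real part. For $s=i\xi\ne0$ we have $\zeta\to s$ as $\eta\to0$. Therefore
$$\delta+\frac1{\delta+Y_\eta}\longrightarrow Z_\delta:=\delta+\frac{Z_*}{1+\delta Z_*}$$
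at every such point. By Step 1, the infimum of $\sigma_f^2(\Gamma)$ over $n$, $\Sigma$ and $\Gamma$ is at most $\mathcal I(Z_\delta)$.

Finally, $|Z_\delta-Z_*|\le\delta(1+|Z_*|^2)$, so $Z_\delta\to Z_*$ uniformly as $\delta\to0$. By (6.6) and dominated convergence, $\mathcal I(Z_\delta)\to\mathcal I(Z_*)$. $\square$

### Proof of Theorem 4.3

Since the drift matrix is stable, the Poisson equation $-\mathcal L\phi=f-\pi(f)$ has a quadratic solution
$$\phi=\tfrac12x^\top Gx+x^\top Ep+\tfrac12p^\top Hp$$
with $G$ and $H$ symmetric. Comparing coefficients, as in [2, Section 4], gives
$$E\Omega+\Omega E^\top=W,\qquad\Gamma H+H\Gamma=\Omega E+E^\top\Omega,\qquad G\Omega=\Omega H+E\Gamma. \tag{6.7}$$
The variance is
$$\sigma_f^2(\Gamma)=2\int\nabla_p\phi^\top\Gamma\nabla_p\phi\,d\tilde\pi=2\operatorname{Tr}\big(\Gamma(E^\top E+H^2)\big). \tag{6.8}$$

By [2, Theorem 3.4], the derivative of $\sigma_f^2$ in a direction $\delta\Gamma$ is $-2\int\nabla_p\phi^\top\delta\Gamma\,\nabla_p\tilde\phi\,d\tilde\pi$, where $\tilde\phi(x,p)=\phi(x,-p)$. Here this equals $2\operatorname{Tr}\big(\delta\Gamma(E^\top E-H^2)\big)$. At $\Gamma=\Omega$ we have $E=H=\frac12W\Omega^{-1}$, so $\Omega$ is a critical point.

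Any solution $E$ of the first equation in (6.7) is invertible, because $W\succ0$. Put $P=(E^\top E)^{1/2}$ and $Q=(EE^\top)^{1/2}$. Since $EP=QE$,
$$\operatorname{Tr}\big(P(\Omega E+E^\top\Omega)\big)=2\operatorname{Tr}(QE\Omega)=\operatorname{Tr}(QW). \tag{6.9}$$

*(a)* From $P^2+H^2\succeq PH+HP$ and (6.7)–(6.9),
$$\sigma_f^2(\Gamma)\ge2\operatorname{Tr}\big(P(\Gamma H+H\Gamma)\big)=2\operatorname{Tr}(QW).$$
Write $E=QO$ with $O$ orthogonal, and let $K=\Omega O^\top$. Then $KQ+QK^\top=W$. As $Q,W\succ0$, Lyapunov's theorem shows that $-K$ is stable and that $Q=\int_0^\infty e^{-tK}We^{-tK^\top}dt$.

Let $u^{(i)}=\omega_i(\omega_i+K)^{-1}e_i$. The Cauchy–Schwarz inequality against $e^{-\omega_it}$ gives
$$\operatorname{Tr}(QW)=\sum_iw_i\int_0^\infty|W^{1/2}e^{-tK}e_i|^2dt\ge\sum_i\frac{2w_i}{\omega_i}\,|W^{1/2}u^{(i)}|^2 .$$
The vector $u=u^{(i)}$ satisfies $O^\top u=\omega_i\Omega^{-1}(e_i-u)$. Taking squared norms,
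$$2u_i=1-\sum_{j\ne i}\Big(1-\frac{\omega_i^2}{\omega_j^2}\Big)u_j^2 .$$
Using $u_i^2\ge u_i-\frac14$ and then (4.3),
$$|W^{1/2}u|^2\ge\frac{w_i}4+\sum_{j\ne i}\Big[w_j-\frac{w_i}2\Big(1-\frac{\omega_i^2}{\omega_j^2}\Big)\Big]u_j^2\ge\frac{w_i}4 .$$
Hence $\sigma_f^2(\Gamma)\ge\sum_iw_i^2/\omega_i=\sigma_f^2(\Omega)$.

*(b)* We use a variational upper bound; see [8] for general principles of this kind. Suppose that a matrix $E'$ and a symmetric matrix $H'$ satisfy the first two equations in (6.7). Then
$$\sigma_f^2(\Gamma)\le2\operatorname{Tr}\big(\Gamma(E'^\top E'+H'^2)\big). \tag{6.10}$$
To see this, expand the trace about $(E,H)$ and put $D=E'-E$. The quadratic term is nonnegative. By (6.7), the linear term is
$$2\operatorname{Tr}\big((\Gamma E^\top+H\Omega)D\big)=2\operatorname{Tr}(\Omega GD)=\operatorname{Tr}\big(G(D\Omega+\Omega D^\top)\big)=0 .$$

For the pair $i,j$ in (4.4), let
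$$E_\epsilon=\tfrac12W\Omega^{-1}+\tfrac\epsilon2\big(\omega_ie_ie_j^\top-\omega_je_je_i^\top\big).$$
This solves the first equation in (6.7). Define $P_\epsilon$ and $Q_\epsilon$ as above, and let $\Gamma_\epsilon$ be the symmetric solution of
$$\Gamma_\epsilon P_\epsilon+P_\epsilon\Gamma_\epsilon=\Omega E_\epsilon+E_\epsilon^\top\Omega.$$
Then $\Gamma_\epsilon\to\Omega$ as $\epsilon\to0$, so $\Gamma_\epsilon\in\mathbb S^n_{++}$ for small $\epsilon$. Taking $(E',H')=(E_\epsilon,P_\epsilon)$ in (6.10) and using (6.9),
$$\sigma_f^2(\Gamma_\epsilon)\le2\operatorname{Tr}(Q_\epsilon W).$$
At $\epsilon=0$ the right side equals $\sigma_f^2(\Omega)$, and only its $\{i,j\}$ block depends on $\epsilon$.

For a $2\times2$ matrix $N$ with positive determinant,
$$(NN^\top)^{1/2}=\frac{NN^\top+(\det N)I}{(\|N\|_F^2+2\det N)^{1/2}} .$$
With $d_k=w_k/\omega_k$, the block therefore contributes
$$\frac{(d_i+d_j)(w_id_i+w_jd_j)+\epsilon^2(\omega_i+\omega_j)(w_i\omega_i+w_j\omega_j)}{\big((d_i+d_j)^2+\epsilon^2(\omega_i+\omega_j)^2\big)^{1/2}} .$$
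Its derivative with respect to $\epsilon^2$ at zero is negative exactly when
$$2(d_i+d_j)(w_i\omega_i+w_j\omega_j)<(\omega_i+\omega_j)(w_id_i+w_jd_j).$$
After multiplication by $\omega_i\omega_j$, this is (4.4). So $\sigma_f^2(\Gamma_\epsilon)<\sigma_f^2(\Omega)$ for small $\epsilon\ne0$. $\square$

## 7 Discussion

### 7.1 Relation to other samplers

The lower bounds in Theorems 3.3, 4.1 and 4.2 hold for every stationary Gaussian process with marginal $\pi$, integrable covariance, and a mean-square velocity satisfying $\operatorname{Cov}(\dot q_0)\preceq I$.

Indeed, the matrix spectral measure $\mathsf M$ of $x_t$ then has total mass $I$ and second moment at most $\Omega^2$. For real $v$ and $u=(s^2+\Omega^2)^{-1}v$, the Cauchy–Schwarz inequality gives
$$(u\cdot v)^2\le\int\frac{v^\top\mathsf M(d\xi)v}{s^2+\xi^2}\int(s^2+\xi^2)\,u^\top\mathsf M(d\xi)u\le\frac{v^\top\hat R(s)v}{s}\,(u\cdot v).$$
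This is the inequality (2.1) for the symmetric part of $\hat R$. Together with the second moment bound, it is all that those three proofs need from the dynamics.

In particular, the bounds apply to generalised Langevin thermostats [1]. For the potential energy of a harmonic oscillator, no memory kernel lowers the autocorrelation time below $3\pi/(5\sqrt5)$ times the best white-noise value.

### 7.2 Remaining questions

We have not determined the best constant in (3.3). It lies in $[8/3,10]$, and in $[8/3,4]$ for quadratic forms. We do not know whether the logarithm in Theorem 3.4 is needed, or whether the failure of (4.4) for all pairs already implies global optimality. The proofs rely on the Gaussian target and concern continuous time, so they say nothing about discretisation cost.

### 7.3 Conclusion

For Gaussian targets, tuning the friction matrix can give unbounded gains for linear and indefinite quadratic observables, but only bounded gains for even convex ones. For the latter, the single matrix $\Sigma^{-1/2}$ is within a factor of ten of optimal, and the optimal variance is comparable to $V(f)$.
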